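# CONVEX HAZARD MAXIMUM LIKELIHOOD AND PROFILE LIKELIHOOD INTERVALS IN A NEARLY LINEAR NUMBER OF OPERATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a deterministic algorithm which maximizes the log-likelihood of a convex hazard rate, with or without a prescribed antimode, to within $\varepsilon$ in $O(n(\log n)^{3/2}\log(n/\varepsilon))$ exact arithmetic operations. The knots range over the continuum, and the bound does not depend on how the $n$ observations are spaced. We also sharpen the theorem of Jankowski and Wellner that the negative profile log-likelihood is bathtub-shaped, by constraining its flat parts and bounding the modulus of continuity of the profile likelihood ratio. This gives a bisection which finds a level set of the ratio, up to an error $\varepsilon$ in the level, from $O(\log(n/\varepsilon))$ fits. The main tool is a recursive method for minimizing sums of self-concordant functions which share few variables.

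*Key words and phrases.* convex hazard rate, antimode, profile likelihood, interior point method, worst-case complexity.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be strictly positive lifetimes with a common hazard rate $h$. Early failures followed by wear-out produce a hazard which first falls and then rises, and convexity is a natural way to impose this shape without a smoothing parameter. Maximum likelihood estimation goes back to [Gre] for monotone hazards and to [BCP] for U-shaped ones. The convex maximum likelihood estimator (MLE) was studied in [JW2]. No closed form for it is known.

Put $T=X_{(n)}$ and $R(t)=\#\{i:X_i>t\}$, and let $Y_1\le\dots\le Y_m$ be the observations below $T$. The MLE minimizes

$$\Psi(h)=\int_0^T h(t)R(t)\,dt-\sum_{i=1}^m\log h(Y_i) \tag{1.1}$$

over the class $\mathcal K$ of nonnegative convex functions on $(0,T)$. As usual, the unbounded term $\log h(T)$ is left out. If $m=0$ the minimizer is zero. Otherwise the following condition holds, and it is all that we use.

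**(D)** We have $n\ge2$, $1\le m\le n$ and $0<Y_1\le\dots\le Y_m<T$. The weight $R$ is a step function on $(0,T)$ with at most $n$ jumps, and $1\le R\le n$.

For $a\in[0,T]$, let $\mathcal K(a)$ consist of the $h\in\mathcal K$ which are nonincreasing to the left of $a$ and nondecreasing to its right. Such an $a$ is an *antimode* of $h$. The profile likelihood ratio is

$$\mathcal L(a)=\exp\Big\{\min_{\mathcal K}\Psi-\min_{\mathcal K(a)}\Psi\Big\}\in(0,1].$$

Jankowski and Wellner [JW1, Proposition 3.5] proved that $-\log\mathcal L$ is bathtub-shaped. On this basis they computed the MLE by a bisection over $a$, with the support reduction algorithm of [GJW1] as the inner loop. Their convergence result for the inner loop has no rate, its implementation uses a grid of knots, and they point out that the bisection carries no guarantee. We obtain worst-case bounds for both tasks. An *operation* is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers. All implied constants are absolute.

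**Theorem 1.1.** *Assume (D), let $0<\varepsilon\le1/2$, and let $\mathcal M$ be either $\mathcal K$ or $\mathcal K(a)$ for a given $a\in[0,T]$. The deterministic algorithm of Section 3.1 uses*

$$O\big(n(\log n)^{3/2}\log(n/\varepsilon)\big)$$

*operations and returns a piecewise linear $h\in\mathcal M$ with $\Psi(h)\le\min_{\mathcal M}\Psi+\varepsilon$. If $\hat h$ is a minimizer over $\mathcal M$, then also $\sum_i\big(\sqrt{h(Y_i)/\hat h(Y_i)}-1\big)^2\le\varepsilon$.*

**Theorem 1.2.** *Assume (D).*

*(i) If $a<b<c$, then $\mathcal L(b)\ge\min\{\mathcal L(a),\mathcal L(c)\}$. If moreover $\mathcal L(a)>\mathcal L(b)=\mathcal L(c)$, then every minimizer of $\Psi$ over $\mathcal K(c)$ is constant on $(b,c)$. The mirror image of this statement also holds.*

*(ii) For $0<a<b<T$,*

$$-11n^2\log\frac{T-a}{T-b}\ \le\ \mathcal L(b)-\mathcal L(a)\ \le\ 11n^2\log\frac ba .$$

*(iii) Let $0<\varepsilon\le1/2$ and $0<\lambda\le1-\varepsilon$. The deterministic algorithm of Section 3.2 uses $O(n(\log n)^{3/2}\log^2(n/\varepsilon))$ operations and returns an interval $[b_-,b_+]$ with*

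$$\{\mathcal L\ge\lambda+\varepsilon\}\subset[b_-,b_+]\subset\{\mathcal L\ge\lambda-\varepsilon\}.$$

The first assertion in (i) is the theorem of [JW1].

Later algorithms include the Newton-type method of [WF] for U-shaped hazards and the active set methods of [DMS] for related models. We know of no worst-case operation count for them. Methods of support reduction type have been shown to converge linearly under nondegeneracy assumptions, with constants that depend on the instance [PW].

The closest complexity result is that of Dong, Lee and Ye [DLY, Theorem 1.3]. They solve convex programs of bounded treewidth to relative accuracy $\varepsilon$ in expected time $\widetilde O(n\log\varrho\,\log(\varrho/\varepsilon))$. Here $\varrho$ is a ratio of outer and inner radii, and $\widetilde O$ hides further logarithms. The reduction in Section 3.1 produces a program of bounded width, so their method offers a randomized route to nearly linear time. It uses random sketches to find the coordinates which have moved. Our method is deterministic, needs no such search, and has an overhead of only $(\log n)^{3/2}$. An explicit starting point removes all dependence on conditioning.

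Several ingredients are borrowed. Path following with self-concordant barriers is due to [NN], lazy updating to [Kar], and elimination along a separator tree to [Geo]. The last two are combined in [DLY]. Refreshing majorants one term at a time is the principle of [Mai]. Multilevel trust region and barrier methods appear in [GST, Loi]. The description of moment cones is classical [KS], and the dual cones of nonnegative polynomials were used for shape-constrained splines in [PA]. Our addition is to give every node of the tree a majorant with some surplus curvature. An outdated majorant then overestimates by a definite amount, and the work of replacing it can be charged to the resulting decrease.

Section 2 describes this method for a general sum, where the notation is lighter. Section 3 applies it to the MLE, and Section 4 gives further examples. The proofs are in the Appendix. Our operation counts do not cover the least squares estimator of [JW1].

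## 2. SUMS WITH SMALL OVERLAPS

Let $N=2^L$ with $L\ge1$, and consider

$$F(z)=\sum_{j=1}^N F_j(z_{S_j}),\qquad z\in\mathbb R^{S_1\cup\dots\cup S_N}.$$

Each $F_j$ is convex and twice differentiable on an open convex set $D_j\subset\mathbb R^{S_j}$, and equals $+\infty$ elsewhere. A function or seminorm applied to a vector with extra coordinates ignores those coordinates.

The dyadic blocks $I\subset\{1,\dots,N\}$ form a binary tree, in which a block of size $2^i$ has height $i$. Put $S_I=\bigcup_{j\in I}S_j$ and $F_I=\sum_{j\in I}F_j$. For a leaf $I=\{j\}$, let $\partial I=S_j$. For an internal node $I$ with children $J$ and $K$, let

$$\partial I=S_I\cap\bigcup_{j\notin I}S_j,\qquad E_I=(\partial J\cup\partial K)\setminus\partial I .$$

The root has empty boundary, and each coordinate lies in exactly one $E_I$. We make three assumptions.

**A1.** For $y\in D_j$ and $r^2=v^\top\nabla^2F_j(y)v$ with $r\ge0$,

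$$F_j(y+v)-F_j(y)-\nabla F_j(y)^\top v\ \ge\ r-\log(1+r), \tag{2.1}$$

$$F_j(y+v)-F_j(y)-\nabla F_j(y)^\top v\ \le\ r^2\quad\text{if }r\le1/2. \tag{2.2}$$

**A2.** $F$ is bounded below, and $\sum_jv_{S_j}^\top\nabla^2F_j(y_j)v_{S_j}>0$ for all $v\ne0$ and all choices of $y_j\in D_j$.

**A3.** $|\partial I|\le k$ for every node $I$.

The inequalities in A1 are the standard ones for self-concordant functions. We verify them directly in our application.

### 2.1. The Sweep: decreasing $F(z)$ along a tree.

Fix $0<\gamma\le2^{-10}(L+1)^{-3}$. For $0\le i\le L$ define

$$w_i=\frac1{L+1}+\frac1{(i+1)^2},\qquad \delta_i=\sqrt{\gamma/w_i},\qquad \kappa_i=1+\sum_{l=0}^iw_l,\qquad \rho_i=2\sum_{l=i}^L\delta_l .$$

We write $w_I,\delta_I,\kappa_I,\rho_I$ for the values at the height of $I$. Note that

$$w_i\delta_i^2=\gamma,\qquad \kappa_i<4,\qquad \delta_i\le(i+1)\sqrt\gamma,\qquad \rho_0\le2(L+1)^{3/2}\sqrt\gamma\le\tfrac1{16}. \tag{2.3}$$

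Each node stores an anchor $y_I\in\mathbb R^{\partial I}$, a positive semidefinite form $\langle\cdot,\cdot\rangle_I$ with seminorm $\|\cdot\|_I$, and a quadratic

$$Q_I(y)=c_I+g_I^\top(y-y_I)+\kappa_I\|y-y_I\|_I^2 .$$

A leaf $j$ is *settled* if $y_j\in D_j$, and $c_j$, $g_j$ and $\langle\cdot,\cdot\rangle_j$ are the value, gradient and Hessian of $F_j$ at $y_j$. An internal node $I$ is *settled* if its children $J,K$ are settled and two further conditions hold. The first is

$$\begin{aligned}
\|u\|_I^2&=\min_{e\in\mathbb R^{E_I}}\big\{\|(u,e)\|_J^2+\|(u,e)\|_K^2\big\},\\
Q_I(y)&=\min_{e\in\mathbb R^{E_I}}\big\{Q_J(y,e)+Q_K(y,e)\big\}+w_I\|y-y_I\|_I^2 .
\end{aligned} \tag{2.4}$$

This agrees with the form of $Q_I$, because $\kappa_J=\kappa_K=\kappa_I-w_I$. Let $e_I(y)$ be the minimizer in the second line. By Lemma 2.1 it is unique, and hence affine in $y$. The second condition is that, for each child $J$,

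$$u_J:=(y_I,e_I(y_I))_{\partial J}-y_J\quad\text{satisfies}\quad\|u_J\|_J\le2\delta_J . \tag{2.5}$$

The algorithm uses two procedures which call each other.

**REFRESH$(I,y)$.** If $I$ is a leaf, settle it with anchor $y$. Otherwise run SETTLE$(I,y,e_I(y))$.

**SETTLE$(I,y,e)$.**

> **STEP A.** For each child $J$ with $\|(y,e)_{\partial J}-y_J\|_J>\delta_J$, run REFRESH$(J,(y,e)_{\partial J})$.
>
> **STEP B.** Find the minimizer $e^*$ of $Q_J(y,\cdot)+Q_K(y,\cdot)$, and put $\xi=\{\|(0,e^*-e)\|_J^2+\|(0,e^*-e)\|_K^2\}^{1/2}$. If $\xi>\delta_J$, *move* $e$ to $e+(\delta_J/\xi)(e^*-e)$ and return to Step A.
>
> **STEP C.** Set $y_I=y$, and compute $\|\cdot\|_I$, $Q_I$ and $e_I$ from (2.4).

**SWEEP FROM A POINT $z^0$ WITH $F(z^0)<\infty$.**

> **STEP 0.** Settle each leaf $j$ with anchor $z^0_{S_j}$.
>
> **STEP 1.** For the internal nodes $I$, in order of increasing height, run SETTLE$(I,z^0_{\partial I},z^0_{E_I})$.
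>
> **STEP 2.** From the root downwards, set $z_{E_I}=e_I(z_{\partial I})$. Return $z$.

2.1.1. *Practical considerations.* No decision depends on the constants $c_I$, so only gradients and Hessians have to be evaluated. The numerical constants above were chosen to keep the proofs short. We make no claim about rounding errors or about speed at moderate sample sizes.

### 2.2. Some Technical Results.

For a settled node $I$, let $z_I(y)\in\mathbb R^{S_I}$ be the extension of $y\in\mathbb R^{\partial I}$ obtained as in Step 2, starting at $I$. It is affine in $y$, and we call its linear part $P_I$. The first lemma shows that $Q_I$ is a majorant near its anchor.

**Lemma 2.1.** *Assume A1–A3.*

*(a) If the children $J,K$ of $I$ are settled, then $\|(0,e)\|_J^2+\|(0,e)\|_K^2>0$ for $0\ne e\in\mathbb R^{E_I}$.*

*(b) If $I$ is settled, then $\sum_{j\in I}\langle P_Iu,v\rangle_j=\langle u,v\rangle_I$ for all $u\in\mathbb R^{\partial I}$ and $v\in\mathbb R^{S_I}$.*

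*(c) If $I$ is settled and $\|y-y_I\|_I\le\rho_I$, then $F_I(z_I(y))\le Q_I(y)$. If $I$ is internal, each child $J$ also satisfies $\|(y,e_I(y))_{\partial J}-y_J\|_J\le\rho_J$.*

An *event* is a call of REFRESH or a move in Step B. The next lemma charges a decrease of $\gamma$ to every event. In it, $\#$ counts the events in a call, including nested ones and, for REFRESH, the call itself. The superscript "old" refers to the start of the call.

**Lemma 2.2.** *Assume A1–A3 and $F(z^0)<\infty$.*

*(a) Suppose that both children of $I$ are settled and satisfy $\|(y,e)_{\partial J}-y_J\|_J\le\rho_J$. Then SETTLE$(I,y,e)$ terminates, leaves $I$ settled with anchor $y$, and gives $c_I\le Q_J^{\rm old}(y,e)+Q_K^{\rm old}(y,e)-\gamma\#$.*

*(b) Suppose that $I$ is settled and $\delta_I<\|y-y_I\|_I\le\rho_I$. Then REFRESH$(I,y)$ terminates, leaves $I$ settled with anchor $y$, and gives $c_I\le Q_I^{\rm old}(y)-\gamma\#$.*

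**Theorem 2.3.** *Assume A1–A3, $F(z^0)<\infty$ and $0<\gamma\le2^{-10}(L+1)^{-3}$. The sweep returns a point $z$ with $F(z)\le F(z^0)$ and*

$$F(z)-\inf F\le2^{16}\gamma N .$$

*Put $U=N+\{F(z^0)-F(z)\}/\gamma$. The sweep evaluates the gradient and Hessian of a single term $O(U)$ times, and uses $O(k^3U)$ other operations.*

In particular, take $k$ bounded and suppose that $F(z^0)-\inf F\le\Delta$ for a known $\Delta\le N/(L+1)^3$. With $\gamma=2^{-17}\Delta/N$, one sweep halves this bound at linear cost. The classical analysis of a Newton step gives such a guarantee only for $\Delta=O(1)$.

## 3. MAXIMUM LIKELIHOOD ESTIMATOR

We assume (D) throughout this section. Let $\mathcal X$ consist of $0$, $T$, the $Y_i$ and the jump points of $R$.

### 3.1. Path Following: minimizing $\Psi(h)$ over $\mathcal K$ or $\mathcal K(a)$.

As in [JW1], we use the representation

$$h(t)=\alpha+\int(\tau-t)_+\,d\nu(\tau)+\int(t-\tau)_+\,d\mu(\tau), \tag{3.1}$$

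with $\alpha\ge0$ and nonnegative measures $\nu,\mu$. Let $0=x_0<\dots<x_M=T$ list the points of $\mathcal X$, together with $a$ if $\mathcal M=\mathcal K(a)$. Cell $j$ is $[x_{j-1},x_j]$ and has length $d_j$.

For $\mathcal M=\mathcal K(a)$, the cells inside $[Y_1,a]$ are *falling* and those inside $[a,Y_m]$ are *rising*. Either family may be empty. For $\mathcal M=\mathcal K$ we use $[Y_1,T]$ and $[0,Y_m]$ instead, so that a cell can be of both kinds. The measure $\nu$ is carried by the falling cells, and $\mu$ by the rising cells.

Write $\tau=x_{j-1}+ud_j$ in cell $j$. To the part of $\nu$ in a falling cell, and to the part of $\mu$ in a rising cell, we attach a *block* $(p,q,r)$. Its entries are the integrals of $(1-u)^2$, $u(1-u)$ and $u^2$. By the Cauchy–Schwarz inequality, a block lies in the convex cone

$$\mathcal C=\{(p,q,r):p,q,r\ge0,\ pr\ge q^2\}.$$

If there are $B$ blocks, then $\alpha$ and the blocks form a point $z$ of $\mathcal Z=[0,\infty)\times\mathcal C^B$.

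Let $\chi(\tau,t)$ be $(\tau-t)_+$ for a falling block and $(t-\tau)_+$ for a rising one. Within a cell, $\chi(\tau,Y_i)$ is affine in $u$, and $C(\tau)=\int_0^T\chi(\tau,t)R(t)\,dt$ is quadratic. Thus $C(\tau)=C_0(1-u)^2+2C_1u(1-u)+C_2u^2$, where

$$C_0=C(x_{j-1}),\qquad C_2=C(x_j),\qquad C_1=C_0+\tfrac12d_jC'(x_{j-1})=C_2-\tfrac12d_jC'(x_j).$$

All three coefficients are strictly positive, since $C$ is monotone and strictly positive on the cell. It follows that $\int hR$ and $h(Y_i)$ are the linear functions

$$\Lambda(z)=\alpha\int_0^TR+\sum_{\rm blocks}(C_0p+2C_1q+C_2r),$$

$$h_i(z)=\alpha+\sum_{\rm blocks}\big\{(p+q)\chi(x_{j-1},Y_i)+(q+r)\chi(x_j,Y_i)\big\}.$$

We write $\Psi(z)=\Lambda(z)-\sum_i\log h_i(z)$.

Conversely, every $(p,q,r)\in\mathcal C$ comes from at most two atoms. For $p>0$, take

$$\text{mass }\frac{(p+q)^2}{p}\text{ at }u=\frac q{p+q},\qquad\text{mass }r-\frac{q^2}p\text{ at }u=1. \tag{3.2}$$

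For $p=0$, take mass $r$ at $u=1$. The knots can therefore lie anywhere in a cell.

On the interior of $\mathcal Z$ define

$$\mathcal B(z)=-\log\alpha-\sum_{\rm blocks}\{\log q+\log(pr-q^2)\},\qquad\Phi(z)=\mathcal B(z)-\sum_i\log h_i(z).$$

Let $Z$ be the interior point with $\alpha=1/\int_0^TR$ and blocks

$$\big(2/C_0,\ \min\{1/C_1,(C_0C_2)^{-1/2}\},\ 2/C_2\big).$$

Put $\ell(z)=-\nabla\Phi(Z)^\top z$. For $s>0$ and $\beta\ge1$, set

$$\Psi_s=\Psi+s\ell,\qquad F_{s,\beta}=\beta\Psi_s+\mathcal B .$$

Lemma 3.2 writes $F_{s,\beta}$ as a sum of the kind treated in Section 2, where $N=2^L$ is the least power of two with $N\ge2n+2$. The remaining constants are

$$\gamma=2^{-10}(L+1)^{-3},\quad\zeta=\sqrt\gamma,\quad\sigma=2^{16}\gamma N,\quad\Theta=3B+1+m,\quad W=2\sigma+2\Theta .$$

Note that $\sigma\ge1$, and that $N$, $\Theta$ and $W$ are $O(n)$.

**PATH FOLLOWING ALGORITHM FOR THE MLE OF A CONVEX HAZARD.**

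> **STEP 0.** Set $s=2\Theta$, $\beta=1$ and $z=Z/s$.
>
> **STEP 1. WHILE** $ms\Theta>\varepsilon/2$: divide $s$ by $1+\zeta$, and update $z$ by one sweep for $F_{s,\beta}$.
>
> **STEP 2. WHILE** $W/\beta>\varepsilon/2$: multiply $\beta$ by $1+\zeta$, and update $z$ by one sweep for $F_{s,\beta}$.
>
> **STEP 3.** Return the function given by (3.1) and (3.2).

Here $\zeta$ has order $(\log n)^{-3/2}$. The corresponding step in classical short-step path following [NN] has order $n^{-1/2}$.

### 3.2. The Bisection Algorithm.

Let $\varepsilon$ and $\lambda$ be as in Theorem 1.2(iii). In this subsection, a *fit* is an output of Section 3.1 with accuracy $\varepsilon/4$, rescaled so that $\int hR=m$. This rescaling minimizes $\Psi$ over the multiples of $h$.

**BISECTION FOR THE RIGHT ENDPOINT $b_+$.**

> **STEP 0.** Compute a fit $\bar h$ over $\mathcal K$, and read off an antimode $\bar a$ from its slopes. Call $\bar a$ *accepted*. To test any other point $a$, compute a fit $h$ over $\mathcal K(a)$. Accept $a$ if $\prod_ih(Y_i)/\bar h(Y_i)\ge\lambda$, and reject it otherwise.
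>
> **STEP 1.** If $T$ is accepted, return $T$. Otherwise list $\bar a$ and the points of $\mathcal X$ to its right. By binary search, find neighbors $a<b$ in this list with $a$ accepted and $b$ rejected.
>
> **STEP 2.** Replace $a$ by $\max\{a,\ b-n(T-b)\}$.
>
> **STEP 3. WHILE** $22n^2(b-a)>\varepsilon(T-b)$: test $(a+b)/2$, and let it replace $a$ if accepted and $b$ if rejected. On exit, return $b$.

The left endpoint $b_-$ is found from the same $\bar a$ after the reflection $t\mapsto T-t$, which preserves (D). Step 2 makes the number of tests independent of the spacing of the data.

### 3.3. Some theoretical results.

The first two lemmas justify the use of the sweep.

**Lemma 3.1.** *(a) We have $\Lambda(Z)\le2\Theta$. For all $z\in\mathcal Z$, we have $\Lambda(z)Z-z\in\mathcal Z$ and $0\le\ell(z)\le\Theta\Lambda(z)$.*

*(b) Formulas (3.1) and (3.2) turn each $z\in\mathcal Z$ into an $h\in\mathcal M$ with $\Psi(h)=\Psi(z)$. The minima of $\Psi$ over $\mathcal M$ and over $\mathcal Z$ are attained and equal.*

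**Lemma 3.2.** *After an invertible linear change of coordinates, every $F_{s,\beta}$ satisfies A1–A3 with $k=11$. The change of coordinates costs $O(n)$ operations in either direction. After $O(n\log n)$ operations of preparation, the gradient and Hessian of any term cost $O(1)$ operations.*

We turn to the profile. Its shape depends only on convexity of the criterion, so the next result also applies to least squares.

**Proposition 3.3.** *Let $\Gamma:\mathcal K\to(-\infty,\infty]$ be convex, and suppose that $P(a)=\min_{\mathcal K(a)}\Gamma$ is finite and attained for each $a$. If $a<b<c$, then $P(b)\le\max\{P(a),P(c)\}$. If $P(a)<P(b)=P(c)$, then every minimizer over $\mathcal K(c)$ is constant on $(b,c)$.*

The last result justifies Steps 2 and 3 of the bisection.

**Proposition 3.4.** *(a) If $0\le a<b<T$, then $\mathcal L(b)\ge\mathcal L(a)-11n^2\log\{(T-a)/(T-b)\}$.*

*(b) If $x<x'$ are consecutive points of $\mathcal X$ and $x\le a<b\le x'-n(T-x')$, then $\mathcal L(b)\ge\mathcal L(a)$.*

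## 4. EXAMPLES

### 4.1. Censored data and Poisson intensities.

For $n\ge2$ right-censored observations, let $T$ be the largest observed time, $R$ the number at risk, and $Y_1,\dots,Y_m$ the uncensored times in $(0,T)$. For a Poisson process on $(0,T)$ with convex intensity, take $R\equiv1$ and $n=\max\{m,2\}$, and let the $Y_i$ be its points. In both cases (1.1) is the likelihood criterion, and (D) holds when $m\ge1$. Theorems 1.1 and 1.2 therefore apply.

### 4.2. Convex densities.

Consider the MLE of a convex decreasing density on $(0,\infty)$, studied in [GJW2], with $n\ge2$. Take $T=2X_{(n)}$, $R\equiv n$, $m=n$, $Y_i=X_{(i)}$ and $\mathcal M=\mathcal K(T)$. The output of the algorithm has $\mu=0$.

Replace its constant term $\alpha$ by $2\alpha(1-t/T)_+$. This preserves the integral over $(0,T)$ and does not lower the value at any observation. Extend the function by zero and normalize it, which does not increase $\Psi$. The result is a convex decreasing density. Every competing density $f$ satisfies $\min_{\mathcal K(T)}\Psi\le n-\sum_i\log f(X_i)$. Hence the result is within $\varepsilon$ of the maximal log-likelihood, at the cost stated in Theorem 1.1.

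## REFERENCES

[BCP] T. Bray, G. Crawford, and F. Proschan. Maximum likelihood estimation of a U-shaped failure rate function. Mathematical Note 534, Boeing Scientific Research Laboratories, 1967.

[DLY] S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. In *Proc. STOC*, 2021. arXiv:2011.05365.

[DMS] L. Dümbgen, A. Mösching, and C. Strähl. Active set algorithms for estimating shape-constrained density ratios. arXiv:1808.09340.

[Geo] A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, 10:345–363, 1973.

[GJW1] P. Groeneboom, G. Jongbloed, and J. A. Wellner. The support reduction algorithm for computing non-parametric function estimates in mixture models. *Scand. J. Statist.*, 35:385–399, 2008.

[GJW2] P. Groeneboom, G. Jongbloed, and J. A. Wellner. Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.*, 29:1653–1698, 2001.

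[Gre] U. Grenander. On the theory of mortality measurement. II. *Skand. Aktuarietidskr.*, 39:125–153, 1956.

[GST] S. Gratton, A. Sartenaer, and Ph. L. Toint. Recursive trust-region methods for multiscale nonlinear optimization. *SIAM J. Optim.*, 19:414–444, 2008.

[JW1] H. K. Jankowski and J. A. Wellner. Computation of nonparametric convex hazard estimators via profile methods. Technical Report 542, Department of Statistics, University of Washington, 2008 (whose numbering we use). Also *J. Nonparametr. Stat.*, 21:505–518, 2009.

[JW2] H. K. Jankowski and J. A. Wellner. Nonparametric estimation of a convex bathtub-shaped hazard function. *Bernoulli*, 15:1010–1035, 2009.

[Kar] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[KS] S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience, 1966.

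[Loi] S. Loisel. Algorithm MGB to solve highly nonlinear elliptic PDEs in $\tilde O(n)$ FLOPS. arXiv:2306.10183.

[Mai] J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 25:829–855, 2015.

[NN] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.

[PA] D. Papp and F. Alizadeh. Shape-constrained estimation using nonnegative splines. *J. Comput. Graph. Statist.*, 23:211–231, 2014.

[PW] K. Pieper and D. Walter. Linear convergence of accelerated conditional gradient algorithms in spaces of measures. arXiv:1904.09218.

[WF] Y. Wang and S. Fani. Nonparametric maximum likelihood computation of a U-shaped hazard function. *Stat. Comput.*, 28:187–200, 2018.

## APPENDIX

*Proof of Lemma 2.1.* We use induction on the height. At a leaf $P_I$ is the identity, so (b) is trivial. Part (c) follows from (2.2), since $\rho_0\le1/2$ and $\kappa_0\ge1$.

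Let $I$ have settled children $J,K$. Since $S_J\cap S_K\subset\partial J\cap\partial K$, the two extensions of a vector on $\partial J\cup\partial K$ agree where they overlap.

For (a), extend $(0,e)$ by $P_J$ and $P_K$, and by zero outside $S_I$. The resulting $v\ne0$ vanishes on $\partial I$, and hence on every $S_j$ with $j\notin I$. By (b) for the children,

$$\|(0,e)\|_J^2+\|(0,e)\|_K^2=\sum_{j\in I}\|v\|_j^2,$$

which is strictly positive by A2.

Now let $I$ be settled, and let $A$ be the linear part of $e_I$. As $\kappa_J=\kappa_K$, the vector $Au$ is the minimizer in the first line of (2.4). Thus $(u,Au)$ is orthogonal to every $(0,e)$ for the form $\langle\cdot,\cdot\rangle_J+\langle\cdot,\cdot\rangle_K$. Together with polarization, this gives

$$\langle(u,Au),v\rangle_J+\langle(u,Au),v\rangle_K=\langle u,v\rangle_I .$$

Applying (b) to the two children proves (b) for $I$.

For (c), put $u=y-y_I$. By (2.5),

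$$\|(y,e_I(y))_{\partial J}-y_J\|_J\le\|u_J\|_J+\|(u,Au)\|_J\le2\delta_J+\rho_I=\rho_J,$$

and likewise for $K$. Therefore $F_I(z_I(y))\le Q_J(y,e_I(y))+Q_K(y,e_I(y))\le Q_I(y)$. □

*Proof of Lemma 2.2.* We first note that $G_I(y)=\inf\{F_I(z):z_{\partial I}=y\}$ is never $-\infty$. It is convex, and the set $\{G_I<\infty\}$ is open, being the projection of an open set. This set contains $z^0_{\partial I}$, where $G_I\ge\inf F-\sum_{j\notin I}F_j(z^0)>-\infty$. A convex function which is finite at an interior point of its domain cannot take the value $-\infty$.

We now use induction on the height. At a leaf, (2.2) gives

$$Q_j^{\rm old}(y)\ge F_j(y)+w_0\|y-y_j\|_j^2\ge F_j(y)+\gamma,$$

which is (b).

Let $I$ be internal, and assume (b) for its children. During SETTLE$(I,y,e)$, follow the current value of $V=Q_J(y,e)+Q_K(y,e)$.

After Step A, the distance from $(y,e)$ to each child's anchor is at most $\delta_J$. After a move it is at most $2\delta_J\le\rho_J$. Thus every call in Step A meets the hypothesis of (b), and lowers $V$ by at least $\gamma$ for each event it contains. A move lowers $V$ by

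$$\kappa_J\{\xi^2-(\xi-\delta_J)^2\}\ge\kappa_J\delta_J^2\ge\gamma .$$

By Lemma 2.1(c) for the children, $V\ge G_I(y)>-\infty$ after each of these steps. So the loop ends.

On exit $\xi\le\delta_J$, and $e_I(y)=e^*$ therefore satisfies (2.5). Step C thus settles $I$, with $c_I=Q_J(y,e^*)+Q_K(y,e^*)\le V$. This proves (a).

For (b), Lemma 2.1(c) shows that the call SETTLE$(I,y,e_I(y))$ meets the hypothesis of (a). By (2.4), its initial value of $V$ is

$$Q_I^{\rm old}(y)-w_I\|y-y_I\|_I^2\le Q_I^{\rm old}(y)-\gamma,$$

where the anchor and seminorm are the old ones. This accounts for the call of REFRESH itself, and (a) accounts for the other events. □

*Proof of Theorem 2.3.* **The cost.** When Step 1 reaches $I$, its children are settled and anchored at $z^0$, so Lemma 2.2(a) applies. Add the resulting inequalities over all internal nodes, and use Lemma 2.1(c) at the root. This gives

$$F(z)\le c_{\rm root}\le F(z^0)-\gamma\#,$$

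where $\#$ is the total number of events. A call of SETTLE passes through its loop once more than it moves. Apart from nested calls, each pass and each Step C consists of linear algebra in dimension at most $2k$. The sweep therefore uses $O(k^3(N+\#))$ operations and at most $N+\#$ evaluations.

**The accuracy.** Consider the final state, in which all nodes are settled. Below, $J$ ranges over the nodes other than the root. If $I$ is the parent of $J$, then $z_I(y_I)=z_J(y_J)+P_Ju_J$ on $S_J$. Summing along the path from the root to a leaf $j$ gives

$$z_{S_j}-y_j=\sum_{J\ni j}(P_Ju_J)_{S_j}.$$

Put $a_j=\sum_{J\ni j}\|P_Ju_J\|_j$, so that $\|z-y_j\|_j\le a_j$. By Lemma 2.1(b) and (2.5),

$$\sum_{j\in J}\|P_Ju_J\|_j^2=\|u_J\|_J^2\le4\delta_J^2 .$$

There are $N2^{-i}$ nodes of height $i$. Hence (2.3) and Minkowski's inequality yield

$$a_j\le\rho_0\le\tfrac1{16},\qquad\Big(\sum_ja_j^2\Big)^{1/2}\le2\sqrt{\gamma N}\sum_{i\ge0}(i+1)2^{-i/2}\le24\sqrt{\gamma N}. \tag{A-1}$$

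By (2.4), the gradient of $Q_J+Q_K$ at $(y_I,e_I(y_I))$ is $(g_I,0)$. That is, for every $v$,

$$g_I^\top v=\sum_{J\text{ child of }I}\big\{g_J^\top v+2\kappa_J\langle u_J,v\rangle_J\big\}.$$

Sum over the internal nodes. The term $g_{\rm root}^\top v$ is zero, and the other internal gradients cancel. This leaves $\sum_jg_j^\top v=-\sum_J2\kappa_J\langle u_J,v\rangle_J$. By Lemma 2.1(b) and $\kappa_J<4$,

$$\Big|\sum_jg_j^\top v\Big|\le8\sum_ja_j\|v\|_j. \tag{A-2}$$

Let $F(z')<\infty$, and put $r_j=\|z'-y_j\|_j$. Expand each $F_j$ around $y_j$, using (2.2) for $z$ and (2.1) for $z'$. With (A-2) for $v=z-z'$, we get

$$F(z)-F(z')\le\sum_j\big\{8a_j(a_j+r_j)+a_j^2-r_j+\log(1+r_j)\big\}.$$

For $0\le\theta\le1/2$ we have

$$\sup_{r\ge0}\{\theta r-r+\log(1+r)\}=-\theta-\log(1-\theta)\le\theta^2 .$$

By (A-1) this applies with $\theta=8a_j$. Hence $F(z)-F(z')\le73\sum_ja_j^2\le73\cdot576\,\gamma N\le2^{16}\gamma N$. □

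*Proof of Lemma 3.1.* (a) The constant term contributes $1$ to $\Lambda(Z)$, and each block contributes at most $6$. So $\Lambda(Z)\le1+6B\le2\Theta$.

The function $\Lambda$ is strictly positive on $\mathcal Z\setminus\{0\}$. For the inclusion we may therefore assume that $\Lambda(z)=1$. Then $\alpha\le1/\int R$, and each block of $z$ has

$$p\le1/C_0,\qquad r\le1/C_2,\qquad q\le\min\{1/C_1,(C_0C_2)^{-1/2}\}.$$

The corresponding block of $Z-z$ has first entry at least $1/C_0$, last entry at least $1/C_2$, and middle entry in $[0,(C_0C_2)^{-1/2}]$. So it lies in $\mathcal C$.

The determinant is monotone on positive semidefinite matrices. Thus, for interior $z$, for $z'\in\mathcal Z$ and for $\theta>0$,

$$\begin{aligned}
\mathcal B(z+z')&\le\mathcal B(z),&\qquad\mathcal B(\theta z)&=\mathcal B(z)-(\Theta-m)\log\theta,\\
\Phi(z+z')&\le\Phi(z),&\Phi(\theta z)&=\Phi(z)-\Theta\log\theta .
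\end{aligned} \tag{A-3}$$

The second line gives $\ell\ge0$ on $\mathcal Z$ and $\ell(Z)=\Theta$. Applying $\ell$ to $\Lambda(z)Z-z$ gives $\ell(z)\le\Theta\Lambda(z)$.

(b) Direct substitution shows that the atoms in (3.2) have moments $(p,q,r)$. The resulting $h$ is nonnegative and convex. If $\mathcal M=\mathcal K(a)$, then $\nu$ is carried by $[0,a]$ and $\mu$ by $[a,T]$, so $h\in\mathcal K(a)$.

Conversely, let $h\in\mathcal M$ have antimode $a$. Replace $h$ by the maximum of the constant $\inf h$ and one supporting line at each $Y_i$. This is a piecewise linear minorant of $h$, with the same values at the $Y_i$ and with antimode $a$. It has the form (3.1), with finitely many atoms, those of $\nu$ in $[0,a]$ and those of $\mu$ in $[a,T]$.

Delete the atoms of $\nu$ in $[0,Y_1]$ and those of $\mu$ in $[Y_m,T]$, which affect no $h(Y_i)$. Assign each remaining atom to one falling or rising cell, respectively, which contains it. This gives a $z\in\mathcal Z$ with $\Psi(z)\le\Psi(h)$, so the two infima agree.

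Finally, (a) gives $h_i(z)\le\Lambda(z)h_i(Z)$, and so

$$\Psi(z)\ge\Lambda(z)-m\log\Lambda(z)-\sum_i\log h_i(Z). \tag{A-4}$$

The sublevel sets of $\Lambda$ in $\mathcal Z$ are compact and $\Psi$ is lower semicontinuous, so the minimum is attained. □

*Proof of Lemma 3.2.* Let the falling cells be $j_0+1,\dots,j_1$, with blocks $(p_j,q_j,r_j)$. Starting from $f_{j_1}=\pi_{j_1}=0$, define

$$\pi_{j-1}=\pi_j+p_j+2q_j+r_j,\qquad f_{j-1}=f_j+d_j(\pi_j+q_j+r_j).$$

Then $\pi_j$ is the mass of the falling cells after cell $j$, and $f_j$ is their contribution to $h(x_j)$. The two equations can be solved for $r_j$ and $p_j$. Hence the triples $(q_j,f_{j-1},\pi_{j-1})$ are linear coordinates for the falling blocks. Treat the rising blocks by the mirrored recursion, and keep $\alpha$ as a coordinate.

At most four coordinates are now attached to each point $x_j$. The blocks of cell $j$ depend only on their own $q$'s and on the coordinates at $x_{j-1}$ and $x_j$. If $Y_i=x_j$, then $h_i$ depends only on $\alpha$ and the coordinates at $x_j$.

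Assign to index $j$ the summands of $\Lambda$ and $\mathcal B$ which belong to cell $j$, and the terms $-\log h_i$ with $Y_i=x_j$. Assign the summands in $\alpha$ alone to index $1$. The function $\ell$ splits in the same way as $\Phi$. For $j>M$, put $F_j=0$ and $S_j=\emptyset$.

Then $|S_j|\le11$. An internal node shares with its complement only $\alpha$ and the coordinates at its two ends. This proves A3. The statements on cost follow, since after sorting, all the coefficients $C_0,C_1,C_2$ are obtained by running sums.

For A1, observe that $F_j$ is a linear function plus terms $-\omega\log\det G(y)$. Here $\omega\ge1$, and $G$ is a linear map into the symmetric matrices of order one or two. We take $D_j$ to be the set on which all these matrices are positive definite. The domain of the sum is then the interior of $\mathcal Z$.

List the eigenvalues $\theta_l$ of the matrices $G(y)^{-1/2}G(v)G(y)^{-1/2}$, with their weights $\omega_l$. Then $r^2=\sum_l\omega_l\theta_l^2$, so $|\theta_l|\le r$. If some $\theta_l\le-1$, then $r\ge1$ and $F_j(y+v)=\infty$, so A1 holds. Otherwise the left side of (2.1) equals

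$$\sum_l\omega_l\{\theta_l-\log(1+\theta_l)\}=\sum_l\omega_l\theta_l^2\int_0^1\frac{u\,du}{1+u\theta_l}.$$

Bounding the denominator above by $1+ur$ gives (2.1). Bounding it below by $1/2$ when $r\le1/2$ gives (2.2).

For A2, the barrier terms alone have positive definite Hessians in $\alpha$ and in each $(p,q,r)$, at any points of their domains. Moreover, Lemma 3.1(a) and (A-3) give $\mathcal B(z)\ge\mathcal B(Z)-(\Theta-m)\log\Lambda(z)$. With (A-4) and $\ell\ge0$, this shows that $F_{s,\beta}$ is bounded below. □

*Proof of Theorem 1.1.* After Step 0, and after every sweep,

$$F_{s,\beta}(z)\le\inf F_{s,\beta}+\sigma. \tag{A-5}$$

After a sweep this is Theorem 2.3. In Step 0 we have $F_{s,1}=\Lambda+(s\ell+\Phi)$. The convex function $s\ell+\Phi$ has zero gradient at $Z/s$, by (A-3). Since $\Lambda\ge0$, the error is at most $\Lambda(Z/s)\le1\le\sigma$.

We draw two consequences from (A-5). When $\beta=1$, comparison of $z$ with $z/2$ gives $-\sigma\le-\frac12\{\Lambda(z)+s\ell(z)\}+\Theta\log2$. Hence

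$$0\le s\ell(z)\le W. \tag{A-6}$$

For any $\beta$, compare $z$ with $(z+z')/2$, where $z'\in\mathcal Z$. Convexity of $\Psi_s$ and (A-3) give $-\sigma\le\frac\beta2\{\Psi_s(z')-\Psi_s(z)\}+\Theta\log2$. Hence

$$0\le\beta\{\Psi_s(z)-\inf\nolimits_{\mathcal Z}\Psi_s\}\le W. \tag{A-7}$$

**The accuracy.** By Lemma 3.1(a), $\Psi_s(z')\le\Psi((1+s\Theta)z')+m\log(1+s\Theta)$ for every $z'\in\mathcal Z$. At termination, therefore,

$$\Psi(z)\le\Psi_s(z)\le\inf\Psi_s+W/\beta\le\min\Psi+ms\Theta+W/\beta\le\min\Psi+\varepsilon .$$

Lemma 3.1(b) transfers this bound to $h$.

Put $\theta_i=h(Y_i)/\hat h(Y_i)$. The derivative of $\Psi$ at $\hat h$ in the direction $h-\hat h$ is nonnegative, so $\int(h-\hat h)R\ge\sum_i(\theta_i-1)$. Thus

$$\varepsilon\ge\Psi(h)-\Psi(\hat h)\ge\sum_i(\theta_i-1-\log\theta_i)\ge\sum_i(\sqrt{\theta_i}-1)^2 .$$

**The cost.** Let sweep $l$ use the parameters $s_l,\beta_l$ and take $z_{l-1}$ to $z_l$. Let $\Delta_l=F_{s_l,\beta_l}(z_{l-1})-F_{s_l,\beta_l}(z_l)$.

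In Step 1 the objective changes by $-\zeta s_l\ell$ from one sweep to the next. Put $V_l=s_l\ell(z_l)$. Using (A-5) for the previous objective, and then (A-6), we obtain

$$\Delta_l\le\sigma+\zeta\Big(V_l-\frac{V_{l-1}}{1+\zeta}\Big)\le\sigma+\zeta(V_l-V_{l-1})+\gamma W .$$

In Step 2 the objective changes by $\zeta\beta_{l-1}\Psi_s$. Put $V'_l=\beta_l\{\Psi_s(z_l)-\inf\Psi_s\}$. By (A-5) and (A-7),

$$\Delta_l\le\sigma+\zeta\Big(V'_{l-1}-\frac{V'_l}{1+\zeta}\Big)\le\sigma+\zeta(V'_{l-1}-V'_l)+\gamma W .$$

Both bounds telescope. If there are $H$ sweeps in all, then $\sum_l\Delta_l\le H(\sigma+\gamma W)+2\zeta W$. By Theorem 2.3 and Lemma 3.2, the sweeps cost

$$O\big(HN+H\sigma/\gamma+HW+W/\zeta\big)=O\big(n(H+1/\zeta)\big)$$

operations. The stopping rules give $H=O(\zeta^{-1}\log(n/\varepsilon))$, and $\zeta^{-1}=O((\log n)^{3/2})$. Preparation and Step 3 add $O(n\log n)$ operations. □

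*Proof of Proposition 3.3.* Let $g$ and $h$ be minimizers over $\mathcal K(a)$ and $\mathcal K(c)$. Their right derivatives satisfy $g'(b)\ge0\ge h'(b)$.

If $h'(b)=0$, then $h\in\mathcal K(b)$. In this case $P(b)\le P(c)$, and $h$ is constant on $(b,c)$.

Otherwise put $\theta=g'(b)/\{g'(b)-h'(b)\}\in[0,1)$. The function $(1-\theta)g+\theta h$ has right derivative zero at $b$, and so lies in $\mathcal K(b)$. Hence $P(b)\le(1-\theta)P(a)+\theta P(c)$. This proves the inequality. It also shows that the second case cannot occur when $P(a)<P(b)=P(c)$. □

*Proof of Proposition 3.4.* By Lemma 3.1 there is a minimizer $h$ over $\mathcal K(a)$ of the form (3.1), with finitely many atoms, $\nu$ on $[0,a]$ and $\mu$ on $[a,T]$. Optimality among the multiples of $h$ gives $\int hR=m$.

(a) Let $D=T-a$ and $g(t)=(t-a+D)_+/(2nD^2)$. Then $g\in\mathcal K$, $\int gR\le1$, and $g\ge1/(2nD)$ on $(a,T)$. Put $\theta_i=g(Y_i)/h(Y_i)$. We have

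$$\min_{\mathcal K}\Psi\le\Psi(h+g)\le\Psi(h)+1-\sum_i\log(1+\theta_i),$$

and consequently

$$\sum_i\theta_i\le\prod_i(1+\theta_i)\le\mathrm e/\mathcal L(a). \tag{A-8}$$

Move the mass of $\mu$ in $[a,b]$ to the point $b$, and call the resulting function $h_b\in\mathcal K(b)$. As $R\ge1$, we have $\mu[a,b](T-b)^2/2\le\int hR=m$. Therefore

$$0\le h-h_b\le\mu[a,b](b-a)1_{(a,T)}\le\eta g,\qquad\eta=\frac{4mn(T-a)(b-a)}{(T-b)^2}.$$

Using $\int h_bR\le\int hR$ and then (A-8), we get

$$\mathcal L(b)\ge\mathcal L(a)\prod_i(1-\eta\theta_i)_+\ge\mathcal L(a)\Big(1-\eta\sum_i\theta_i\Big)\ge\mathcal L(a)-\mathrm e\,\eta .$$

Apply this to consecutive points of a partition of $[a,b]$, add the inequalities, and let the mesh tend to zero. The result is

$$\mathcal L(a)-\mathcal L(b)\le4\mathrm e\,mn\int_a^b\frac{dt}{T-t}.$$

Since $4\mathrm e<11$ and $m\le n$, this proves (a).

(b) It suffices to remove the atoms of $\mu$ from $[a,b)$ without increasing $\Psi$. If $x'=T$, they affect no $h(Y_i)$ and can be deleted.

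Otherwise $b<x'$. For each atom $\tau\in[a,b)$, replace $(t-\tau)_+$ by $(t-b)_+(x'-\tau)/(x'-b)$. Both functions vanish for $t\le x$, and the new one is at least as large for $t\ge x'$. So no $h(Y_i)$ decreases.

Let $R_0\ge1$ be the value of $R$ on $(x,x')$, and write $v=x'-\tau$. Then

$$\frac1v\int_0^T(t-\tau)_+R(t)\,dt=\frac{R_0v}2+\int_{x'}^TR(t)\,dt+\frac1v\int_{x'}^T(t-x')R(t)\,dt .$$

The derivative of the right side in $v$ is at least $\frac12-n(T-x')^2/(2v^2)$. This is nonnegative for $v\ge x'-b\ge n(T-x')$. Hence the replacement does not increase $\int hR$. □

*Proof of Theorem 1.2.* Parts (i) and (ii) follow from Propositions 3.3 and 3.4(a), together with the reflection $t\mapsto T-t$.

For (iii), the product used to test $a$ equals $\exp\{\Psi(\bar h)-\Psi(h)\}$. It lies within a factor $\mathrm e^{\varepsilon/4}$ of $\mathcal L(a)\le1$, and hence within $\varepsilon/2$ of $\mathcal L(a)$. Also

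$$\mathcal L(\bar a)\ge\mathrm e^{-\varepsilon/4}\ge1-\varepsilon/4>\lambda+\varepsilon/2 .$$

Thus accepted points have $\mathcal L\ge\lambda-\varepsilon/2$, and rejected points have $\mathcal L<\lambda+\varepsilon/2$.

We claim that $\mathcal L(b_+)\ge\lambda-\varepsilon$, and that $\mathcal L<\lambda+\varepsilon$ to the right of $b_+$. This is clear if Step 1 returns $T$. Otherwise, Proposition 3.4(b) shows that Step 2 preserves the bound $\mathcal L(a)\ge\lambda-\varepsilon/2$. If $b=T$, then Step 2 sets $a=T$, the loop is skipped, and the claim holds.

Suppose that $b<T$. Step 3 preserves the bound on $\mathcal L(a)$ and keeps $b$ rejected. On exit, Proposition 3.4(a) gives

$$\mathcal L(b)\ge\mathcal L(a)-11n^2\,\frac{b-a}{T-b}\ge\lambda-\varepsilon .$$

Since $\bar a<b$ and $\mathcal L(b)<\mathcal L(\bar a)$, part (i) gives $\mathcal L(c)\le\mathcal L(b)<\lambda+\varepsilon$ for all $c>b$. This proves the claim.

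The mirrored claim holds for $b_-$. By (i), $\mathcal L\ge\lambda-\varepsilon$ on all of $[b_-,b_+]$, so both inclusions hold.

It remains to count the tests. Step 1 uses $O(\log n)$ of them. After Step 2 we have $b-a\le n(T-b)$. Each test in Step 3 halves $b-a$ and does not decrease $T-b$, so there are at most $\lceil\log_2(22n^3/\varepsilon)\rceil$ further tests. Theorem 1.1 bounds the cost of each test, and the stated count follows. □
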